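\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Negative Curvature Detection Is Not Enough: Attracting Saddle Points of Regularized and Subsampled Newton-CG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Practical Newton-CG methods rely on the conjugate gradient (CG) iteration to discover negative curvature. We show that such methods can converge to a nondegenerate saddle point from an open set of starting points, for an open set of objective functions. Every step passes the sufficient decrease test, and no vector generated by CG has negative curvature. With exact derivatives, this occurs for every positive regularization parameter and every fixed number $N\ge2$ of CG steps, and also under the classical quadratic forcing term. With subsampled Hessians no regularization is needed: arbitrarily small, unbiased sampling errors can make the saddle point of a quadratic attract an open cone, for every realization of the samples. Both results come from a configuration in which the derivative of the CG residual is nilpotent. Finally, we prove that a trust-region variant with vanishing errors and a random step length almost surely avoids nondegenerate saddle points, without eigenvalue computations or random directions.
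\end{abstract}

\section{Introduction}\label{sec.intro}

We study the minimization of a smooth and possibly nonconvex function,
\begin{equation}\label{prob}
  \min_{x\in\R^n} f(x),
\end{equation}
by methods that access the Hessian, or an estimate of it, only through products with vectors. We call $x^*$ a \emph{saddle point} if
\[
  \nabla f(x^*)=0\quad\text{and}\quad\lambda_{\min}(\nabla^2f(x^*))<0,
\]
and we call it \emph{nondegenerate} if $\nabla^2f(x^*)$ is nonsingular. Staying away from such points is one of the main reasons to pay for curvature information.

Newton-CG methods \cite{DS83,Steihaug,Toint} apply the conjugate gradient (CG) method to the Newton equations and monitor the curvature of the vectors it generates. Large-scale implementations commonly add a multiple of the identity to the matrix, limit the number of CG steps, or form the matrix from a subsample \cite{Martens,BCNN}. Berahas, Bollapragada and Dong \cite{BBD} combine these three devices with adaptive sample sizes. They prove second-order convergence for a two-step method that is given an approximate leftmost eigenvector at each iteration. Their practical algorithm leaves the search for negative curvature to CG, and its second-order behavior is supported by experiments. This raises the question of whether CG suffices, at least for a random starting point and a typical objective.

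The available guarantees use an additional ingredient. The methods in \cite{ROW,CRRW,YXRWM} call a randomized eigenvalue oracle. Dragomir, Jiang, Sun and Boumal \cite{DJSB} start CG from a random vector. Zeng, Liu, Ouyang and Milzarek \cite{ZLOM} analyze a related MINRES method under an assumption that negative curvature is detectable.

There are good reasons to expect that a random starting point makes these ingredients unnecessary. Gradient descent avoids saddle points from almost every starting point, with a small fixed step \cite{Lee} and with a stabilized line search \cite{MB}. It can be made to jump onto a saddle point from an open set, but that example disappears when the step size is perturbed \cite[Remarks 6 and 12]{MB}. Sampling noise is generally expected to help \cite{Pemantle}. The pure Newton iteration is attracted to saddle points, and the stochastic gradient method can be too \cite{Ziyin}, but neither enforces descent. Most suggestively, on a quadratic, a CG step that encounters only positive curvature \emph{increases} every nonzero component of the gradient along a negative eigenvector.

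We show that this expectation is false. The factor by which CG amplifies the unstable component depends on the gradient. Once the dominant components of the gradient have been resolved, the next CG step is determined by ratios of very small components, including the unstable one. This is a feedback mechanism. When it acts together with a cubic term or a small Hessian error, it can stabilize the saddle point.

Section~\ref{sec.det} develops the mechanism and treats exact derivatives. Section~\ref{sec.sto} treats subsampled Hessians. Section~\ref{sec.safe} gives a variant that avoids saddle points, and Section~\ref{sec.fin} discusses the scope of the results.

\subsection{Contributions}

\begin{enumerate}
\item For exact derivatives, any regularization $\sigma>0$ and any number $N\ge2$ of CG steps, we construct a $C^3$-open set of functions on $\R^{N+2}$ on which Newton-CG converges linearly to a nondegenerate saddle point from an open set (Theorem~\ref{thm.det}). The set contains a coercive quartic polynomial, and the negative eigenvalue can be arbitrarily large compared with $\sigma$. Under the quadratic forcing term, the same happens in $\R^4$ with no limit on the number of CG steps.

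\item For subsampled Hessians, we construct an open set of finite sums on which the method converges to a saddle point for every sequence of samples (Theorem~\ref{thm.sto}). The sampled Hessians can be as accurate as desired, the regularization can be zero, and small relative perturbations of the gradients and steps do not help. The result applies to the practical algorithm of \cite{BBD} with a full gradient sample (Corollary~\ref{cor.ncas}). We know of no earlier example of an attracting saddle point for Newton-CG that persists under perturbation of the problem.

\item We show that the Steihaug--Toint method almost surely avoids nondegenerate saddle points if its errors vanish like a power of the gradient norm and each step is shortened by a small random factor (Theorem~\ref{thm.safe}). The errors may be adversarial, and the objective need not be generic.
\end{enumerate}

\subsection{Notation}

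Norms are Euclidean or spectral unless marked otherwise. We write $\K_j(B,g)=\spn\{g,Bg,\dots,B^{j-1}g\}$. For CG applied to $Bz=-g$ from $z_0=0$, the iterates are $z_j$ and the residuals are $r_j=g+Bz_j$.

We use the following standard facts; see, e.g., \cite[Chapter 5]{NW} and \cite{SV}. Suppose that $\K_j(B,g)$ has dimension $j$ and that the symmetric matrix $B$ is positive definite on it. Then the first $j$ steps are well defined, and $z_j$ is the unique element of $\K_j(B,g)$ with $r_j\perp\K_j(B,g)$. In particular,
\begin{equation}\label{eq.galerkin}
  g^\T z_j=-z_j^\T Bz_j .
\end{equation}
Moreover, $r_j=P_j(B)g$ for a polynomial $P_j$ of degree $j$ with $P_j(0)=1$ and only positive roots.

\section{Deterministic Setting}\label{sec.det}

This section defines the class of methods, proves two lemmas about CG, and then treats the case $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$.

\subsection{Conditions and Algorithm}

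Algorithm~\ref{alg.ncg} specifies only what happens when CG sees no negative curvature and the unit step gives sufficient decrease. Our examples never leave this case.

\begin{algorithm}[h]
\caption{Newton-CG with Negative Curvature Detection}\label{alg.ncg}
\begin{algorithmic}[1]
\Require $x_0\in\R^n$, $\sigma\ge0$, $N_{\max}\in\mathbb{N}\cup\{\infty\}$, $c\in(0,\frac12)$
\For{$k=0,1,\dots$}
  \State obtain a gradient estimate $g_k$, a symmetric Hessian estimate $H_k$ and a tolerance $\eta_k\ge0$
  \State run CG on $(H_k+\sigma I)z=-g_k$ until $\|r_j\|\le\eta_k\|g_k\|$, $j=N_{\max}$, or a curvature test fires
  \If{no curvature test fired and $f(x_k+z_j)\le f(x_k)+c\,g_k^\T z_j$}
    \State set $x_{k+1}\gets x_k+z_j$
  \Else
    \State choose $x_{k+1}$ by any rule
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We assume throughout that the curvature tests use only vectors available to CG.

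\begin{condition}\label{cond.test}
After $j$ CG steps, a curvature test can fire only if $p^\T H_kp\le0$ for some nonzero $p\in\K_{j+1}(H_k,g_k)$.
\end{condition}

We call an iteration \emph{blind of length $N$} if CG performs exactly $N$ steps, $H_k$ is positive definite on $\K_{N+1}(H_k,g_k)$, and the step $z_N$ is accepted.

\begin{remark}\label{rem.methods}
The framework covers the following methods.
\begin{itemize}
\item \textbf{Line search methods.} The truncated Newton method of \cite{DS83} has $\sigma=0$. The practical algorithm \texttt{NCAS} of \cite{BBD}, with a full gradient sample and unit trial step, has $\sigma=2\epsilon_H$, $\eta_k=\epsilon_{CG}$ and a finite $N_{\max}$. It tests $z_j$ and the next search direction, both of which lie in $\K_{j+1}$.
\item \textbf{Trust-region methods.} By \eqref{eq.galerkin}, the decrease test says that the ratio of actual to predicted reduction is at least $2c$. For $c$ near $\frac12$, the Steihaug--Toint method \cite{Steihaug,Toint} accepts such a step and does not reduce its radius. It therefore follows the runs constructed below if they start close enough to the saddle point.
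\end{itemize}
\end{remark}

\subsection{Two Lemmas on the CG Method}

Fix the matrix
\[
  D=\diag(d_1,d_2,d_3)=\diag(-5,\,105,\,270).
\]
Let $\mathcal V$ be the set of $v\in\R^3$ such that $v$ and $Dv$ are linearly independent and $D-I$ is positive definite on their span. This set is open and invariant under multiplication by nonzero scalars. For $v\in\mathcal V$, the residual of one CG step on $Dz=-v$ is
\[
  R(v)=(I-\tau D)v,\qquad \tau=\tau(v)=\frac{v^\T v}{v^\T Dv}.
\]
We have $R(tv)=tR(v)$ for $t\ne0$. Since $\nabla\tau=2(I-\tau D)v/(v^\T Dv)$,
\begin{equation}\label{eq.Rprime}
  R'(v)=\Big(I-\frac{2Dvv^\T}{v^\T Dv}\Big)(I-\tau D).
\end{equation}
Derivatives of general CG iterates are studied in \cite{GTTT}.

Let $N\ge2$ and split $\R^{N+2}=\R^{N-1}\times\R^3$. Given distinct numbers $\beta_1,\dots,\beta_{N-1}>1$, define
\[
  A=\diag(\beta_1,\dots,\beta_{N-1}),\qquad W(t)=\prod_{j=1}^{N-1}\Big(1-\frac t{\beta_j}\Big).
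\]
The first lemma says that when the first block of $g$ dominates, CG spends $N-1$ steps on that block and then takes one step on the second block. It is a version of the familiar deflation property of CG; compare \cite{SV,RB}.

\begin{lemma}\label{lem.deflate}
Let $\mathcal W\subset\R^3$ be compact with $W(D)\mathcal W\subset\mathcal V$. For every $\zeta>0$ there is $\zeta'\in(0,1]$ with the following property. Let $B$ be diagonal with $\|B-\diag(A,D)\|\le\zeta'$. Let $g=(h,\eps w)$ with $w\in\mathcal W$ and $0<\eps\le\zeta'\min_j|h_j|$, and put $v=W(D)w$. Then $\K_{N+1}(B,g)$ has dimension $N+1$, the matrix $B-I$ is positive definite on it, and
\[
  \|r_\ell\|\ge\frac\eps\zeta\ \ (\ell\le N-2),\qquad
  \|r_{N-1}-\eps(0,v)\|\le\zeta\eps,\qquad
  \|r_N-\eps(0,R(v))\|\le\zeta\eps .
\]
\end{lemma}

\begin{proof}
By compactness, it suffices to consider a sequence of data with $\zeta'\to0$ and $w\to\bar w\in\mathcal W$. Let $\bar v=W(D)\bar w$. Denote the diagonal entries of $B$ by $\tilde\beta_j$ and $\tilde d_i$, and let $\tilde W(t)=\prod_j(1-t/\tilde\beta_j)$. Let $L_1,\dots,L_{N-1}$ be the Lagrange polynomials of degree $N-2$ for the nodes $\tilde\beta_j$.

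The polynomials $L_1,\dots,L_{N-1},\tilde W,t\tilde W$ form a basis of the polynomials of degree at most $N$. With $e_j$ the $j$th unit vector,
\[
  \frac{L_j(B)g}{h_j}\to(e_j,0),\qquad
  \frac{\tilde W(B)g}{\eps}\to(0,\bar v),\qquad
  \frac{B\tilde W(B)g}{\eps}\to(0,D\bar v).
\]
The limits are linearly independent, and $\diag(A,D)-I$ is positive definite on their span. This proves the claims about $\K_{N+1}(B,g)$.

For $\ell\le N-2$ we have $1=P_\ell(0)=\sum_jL_j(0)P_\ell(\tilde\beta_j)$. Hence $\max_j|P_\ell(\tilde\beta_j)|$ is bounded away from zero, and $\|r_\ell\|/\eps\ge\max_j|P_\ell(\tilde\beta_j)|/\zeta'\to\infty$.

For $\ell\in\{N-1,N\}$, orthogonality of $r_\ell$ to $L_j(B)g$ gives
\begin{equation}\label{eq.orth}
  P_\ell(\tilde\beta_j)+\frac{\eps^2}{h_j^2}\sum_{i=1}^3L_j(\tilde d_i)\,w_i^2\,P_\ell(\tilde d_i)=0,
  \qquad j=1,\dots,N-1 .
\end{equation}
For $\ell=N$, orthogonality to $\tilde W(B)g$ also gives $\sum_i\tilde W(\tilde d_i)w_i^2P_N(\tilde d_i)=0$. Together with $P_\ell(0)=1$, this is a square linear system for the coefficients of $P_\ell$. The limiting system has exactly one solution, namely $W(t)$ for $\ell=N-1$ and $W(t)(1-\tau(\bar v)t)$ for $\ell=N$. It is therefore nonsingular, and $P_\ell$ converges to that solution. This gives the limit of the second block of $r_\ell/\eps$. By \eqref{eq.orth}, the entries $h_jP_\ell(\tilde\beta_j)/\eps$ of the first block are $O(\zeta')$.
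\end{proof}

The small components are thus transformed by $w\mapsto R(W(D)w)$. This map multiplies the component along $d_1<0$ by a factor greater than one. The second lemma shows that its derivative can nevertheless be nilpotent.

\begin{lemma}\label{lem.nilpotent}
For each $N\ge2$ there is $\sigma_0\in(0,1/270]$ with the following property. Let $\sigma\in[0,\sigma_0]$, $\nu\in(0,\sigma_0]$ and $\beta_j=j/\nu$ for $2\le j\le N-1$. Then there exist $\beta_1\in(5,7)$ and $v\in\mathcal V$ such that $\|R(v)\|<\|v\|$ and
\[
  J=\sigma D^{-1}+(I-\sigma D^{-1})R'(v)W(D)
\]
satisfies $J^3=0$. If $\sigma=0$, then the second column of $J$ is zero.
\end{lemma}

\begin{proof}
Write $W(t)=(1-t/\beta_1)\prod_{j=2}^{N-1}(1-\nu t/j)$, which also makes sense for $\nu=0$. We start from
\begin{equation}\label{eq.base}
  \sigma=\nu=0,\qquad\beta_1=6,\qquad v=(\sqrt3,\sqrt5,\sqrt2).
\end{equation}
Here $\tau=10/1050=1/105$. The vectors $v$ and $(D-105I)v=(-110\sqrt3,0,165\sqrt2)$ are orthogonal. In the basis obtained by normalizing them, the compression of $D$ to their span is
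\[
  \begin{pmatrix}105&\sqrt{9075}\\ \sqrt{9075}&160\end{pmatrix}.
\]
Since $104\cdot159>9075$, we have $v\in\mathcal V$. Also $\|R(v)\|^2/\|v\|^2=9075/105^2<1$. Both properties hold for all nearby $v$.

For $\sigma=0$ and data near \eqref{eq.base}, put
\[
  p_i=W(d_i)(1-\tau d_i),\qquad \pi_i=\frac{d_iv_i^2}{v^\T Dv},\qquad\text{so that}\quad\pi_1+\pi_2+\pi_3=1 .
\]
By \eqref{eq.Rprime}, $\diag(v)\,J\,\diag(v)^{-1}=(I-2\pi\mathbf 1^\T)\diag(p)$. The principal minor of $I-2\pi\mathbf 1^\T$ on an index set $S$ is $1-2\sum_{i\in S}\pi_i$. Hence $\det(tI-J)=t^3-\chi_1t^2+\chi_2t-\chi_3$ with
\begin{align*}
  \chi_1&=(1-2\pi_1)p_1+(1-2\pi_2)p_2+(1-2\pi_3)p_3,\\
  \chi_2&=(2\pi_1-1)p_2p_3+(2\pi_2-1)p_1p_3+(2\pi_3-1)p_1p_2,\\
  \chi_3&=-p_1p_2p_3 .
\end{align*}
At \eqref{eq.base},
\[
  p=\tfrac{121}{63}\,(1,\,0,\,36),\qquad\pi=\big(-\tfrac1{70},\,\tfrac12,\,\tfrac{18}{35}\big),
\]
and therefore $\chi_1=\chi_2=\chi_3=0$.

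Next we check that the Jacobian of $(\chi_1,\chi_2,\chi_3)$ with respect to $(1/\beta_1,v_2,v_1)$ at \eqref{eq.base} is triangular with nonzero diagonal.
\begin{itemize}
\item Varying $1/\beta_1$ preserves $\pi$ and $p_2=0$, so $\chi_2$ and $\chi_3$ remain zero. The function $\chi_1=(36p_1-p_3)/35$ is affine in $1/\beta_1$. It vanishes at $1/6$ and is positive at $0$, where $p_1>0>p_3$. Its slope is thus nonzero.
\item Varying $v_2$ preserves $\tau=1/d_2$, and hence $p$, so $\chi_3$ remains zero. Since $\pi_2=v_2^2/(5+v_2^2)$, the derivative of $\chi_2=(2\pi_2-1)p_1p_3$ is nonzero.
\item Finally, $\partial\chi_3/\partial v_1=p_1p_3W(d_2)d_2\,\partial\tau/\partial v_1\ne0$, because $1-\tau d_1\neq0$.
\end{itemize}
The characteristic polynomial of $J$ depends smoothly on all the data, including $\sigma$ and $\nu$. For small $(\sigma,\nu)$, the implicit function theorem gives $(\beta_1,v)$ near \eqref{eq.base} for which it equals $t^3$.

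If $\sigma=0$, then $\chi_3=0$ forces $1-\tau d_2=0$, since all other factors of $\chi_3$ are nonzero near \eqref{eq.base}. By \eqref{eq.Rprime}, the second column of $J$ vanishes.
\end{proof}

We use nilpotency in the following way. For any $t>0$, the norm $\|u\|_*=\|u\|+t^{-1}\|Ju\|+t^{-2}\|J^2u\|$ satisfies
\begin{equation}\label{eq.adapted}
  \|Ju\|_*\le t\|u\|_* .
\end{equation}

\subsection{Convergence Results}

\begin{theorem}\label{thm.det}
Let $N\ge2$ and $\sigma,\omega,\Lambda>0$. There exist a coercive quartic polynomial $f^0$ on $\R^{N+2}$, a closed ball $\mathcal B$, and an open neighborhood $\mathcal F$ of $f^0$ in $C^3(\mathcal B)$ with the following property. Every $f\in\mathcal F$ has a nondegenerate saddle point $x^*$ with $\lambda_{\min}(\nabla^2f(x^*))<-\Lambda$, and there is an open set $U$ with $x^*\in\overline U$ such that the following holds. Run Algorithm~\ref{alg.ncg} from $x_0\in U$ with exact derivatives, regularization $\sigma$, and either
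\begin{enumerate}
\item[(i)] $N_{\max}=N$ and $0\le\eta_k\le\omega\|g_k\|$, or
\item[(ii)] $N\le N_{\max}\le\infty$ and $\eta_k=\omega\|g_k\|$.
\end{enumerate}
Then every iteration is blind of length $N$, $0<\|\nabla f(x_{k+1})\|\le\frac12\|\nabla f(x_k)\|$, and $x_k\to x^*$.
\end{theorem}

\begin{proof}
Replacing $f(x)$ by $Mt^2f(x/t)$ with $M,t>0$ turns a run with parameters $(\sigma,\omega)$ into a run with parameters $(M\sigma,\omega/(Mt))$, and it multiplies the Hessian by $M$. It therefore suffices to construct, for every $\sigma\in(0,\sigma_0]$ and some $\omega>0$, an example with leftmost eigenvalue below $-4$. In this proof, subscripts on $x$ denote coordinates and $x^+$ denotes the next iterate.

\emph{Step 1: the function.}
Choose $\nu\in(0,\sigma_0]$ with $\nu\le\sigma/49$, and take $\beta_1,v,J$ from Lemma~\ref{lem.nilpotent}. Let $b_1,\dots,b_{N+2}$ be the diagonal entries of $\diag(A,D)$, which are distinct, and set
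\[
  \lambda_i=b_i-\sigma,\qquad a=\sigma/\beta_1 .
\]
Then $0<a<10^{-3}$, and $\sigma/b_i\le a^2/2$ for $2\le i\le N-1$. Define
\[
  T(w)=\sigma D^{-1}w+(I-\sigma D^{-1})R(W(D)w),\qquad w^*=W(D)^{-1}v,
\]
so that $T'(w^*)=J$. Fix $\omega_0$ with $\|R(v)\|<\omega_0<\|v\|$, and use the norm in \eqref{eq.adapted} with $t=a^2/4$. For small $\varrho>0$, every $w$ in $\mathcal W=\{w:\|w-w^*\|_*\le\varrho\}$ satisfies $W(D)w\in\mathcal V$ and
\begin{equation}\label{eq.ball}
  \|T(w)-T(w^*)\|_*\le\tfrac12a^2\varrho,\qquad\|R(W(D)w)\|<\omega_0<\|W(D)w\| .
\end{equation}
Let $\zeta>0$ be small relative to the quantities chosen so far. Take $\zeta'$ from Lemma~\ref{lem.deflate}, and set $\eps=\zeta'/2$ and $\omega=\eps\omega_0$.

For $i\ge2$, let
\[
  \kappa_i=\frac{(1-a)\big[(1+a)\lambda_1-(1-a)\lambda_i\big]}{2\lambda_1^2(\lambda_1-\lambda_i)} .
\]
These numbers are nonzero, because $4<\lambda_1<7$ while each $\lambda_i$ is negative or exceeds $100$. We can therefore define $\gamma_2,\dots,\gamma_{N+2}$ by
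\begin{equation}\label{eq.gamma}
  \kappa_i\gamma_i=a^2-\frac\sigma{b_i}\quad(2\le i\le N-1),\qquad
  (\kappa_i\gamma_i)_{i=N}^{N+2}=\eps\big(a^2w^*-T(w^*)\big).
\end{equation}
Let $\mathcal B$ be the closed unit ball and
\[
  f^0(x)=\tfrac12\sum_{i=1}^{N+2}\lambda_ix_i^2+\tfrac12x_1^2\sum_{i=2}^{N+2}\gamma_ix_i+\|x\|^4 .
\]

\emph{Step 2: the set $U$.}
Every $f$ close to $f^0$ in $C^3(\mathcal B)$ has a nondegenerate saddle point $x^*$ near $0$, with simple Hessian eigenvalues. The iteration commutes with translations and orthogonal changes of variables. After such a change, close to the identity, we may assume that $x^*=0$ and that $\nabla^2f(0)$ is diagonal. Its diagonal entries are close to $\lambda_i$, and $\partial_1^2\partial_if(0)$ is close to $\gamma_i$.

Let $Q(x)$ be the orthogonal matrix of eigenvectors of $\nabla^2f(x)$ that is $C^1$ near $0$ and satisfies $Q(0)=I$. The gradient in this eigenbasis, $\Gamma(x)=Q(x)^\T\nabla f(x)$, is a $C^1$ diffeomorphism on a neighborhood of $0$. Let $U$ be the set of points in that neighborhood for which
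\[
  \Gamma(x)=(\rho,\ \rho^2y,\ \eps\rho^2w)\quad\text{with}\quad
  0<\rho<\rho_0,\quad y\in(\tfrac12,\tfrac32)^{N-2},\quad\|w-w^*\|_*<\varrho .
\]
The block $y=(y_2,\dots,y_{N-1})$ is absent if $N=2$. The set $U$ is open and has $0$ in its closure.

Below, $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly on $U$, by shrinking first $\mathcal F$ and then $\rho_0$. We write $o(\rho^j)$ for $o(1)\rho^j$.

\emph{Step 3: the iteration is blind.}
Let $x\in U$, $g=\nabla f(x)$ and $B=\nabla^2f(x)+\sigma I$. In the basis $Q(x)$, Lemma~\ref{lem.deflate} applies with $h=(\rho,\rho^2y)$ and with $\eps\rho^2$ in place of $\eps$. Since $\sigma<1$, the Hessian is positive definite on $\K_{N+1}(B,g)$. Since $\|g\|^2=\rho^2(1+o(1))$, the lemma and \eqref{eq.ball} give, for small $\zeta$,
\[
  \|r_N\|<\omega\|g\|^2<\|r_\ell\|\qquad(\ell<N).
\]
Thus CG returns $s=z_N$ in both cases (i) and (ii). By \eqref{eq.galerkin}, $g^\T s=-s^\T Bs\le-\|s\|^2$, so $\|s\|\le\|g\|$. For small $\rho_0$,
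\[
  f(x+s)-f(x)=\tfrac12g^\T s-\tfrac\sigma2\|s\|^2+O(\|s\|^3)\le\tfrac12g^\T s .
\]
The step is accepted, and $x^+=x+s$.

\emph{Step 4: $U$ is invariant.}
Since $\Gamma(x)=\nabla^2f(0)x+O(\|x\|^2)$, we have $x_1=\rho/\lambda_1+o(\rho)$ and $x_i=O(\rho^2)$ for $i\ge2$. Put $\psi_i=\gamma_i/(\lambda_1-\lambda_i)$. At any point with $x_1=O(\rho)$ and all other coordinates $O(\rho^2)$, Taylor's theorem and first-order eigenvector perturbation give, for $i\ge2$,
\[
  \partial_if(x)=\lambda_ix_i+\tfrac12\gamma_ix_1^2+o(\rho^2),\qquad
  Q_{i1}(x)=\psi_ix_1+o(\rho),\qquad Q_{1i}(x)=-\psi_ix_1+o(\rho).
\]
Also $Q(x)=I+O(\rho)$ and $\partial_1f(x)=\lambda_1x_1+o(\rho)$. Hence, at any such point,
\begin{equation}\label{eq.Gamma}
  \Gamma_i(x)=\partial_if(x)+Q_{1i}(x)\,\partial_1f(x)+O(\rho^3)
  =\lambda_ix_i-\tfrac12\psi_i(\lambda_1+\lambda_i)x_1^2+o(\rho^2).
\end{equation}

Let $\hat r=Q(x)^\T r_N$ and $\hat s=Q(x)^\T s$. By Lemma~\ref{lem.deflate},
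\begin{equation}\label{eq.rhat}
  \big\|\hat r-\eps\rho^2\big(0,R(W(D)w)\big)\big\|\le\zeta\eps\rho^2 .
\end{equation}
From $Bs=r_N-g$ we obtain $\hat s_1=-(1-a)x_1+o(\rho)$ and $\hat s_i=(\hat r_i-\Gamma_i(x))/b_i+o(\rho^2)$ for $i\ge2$. Multiplying by $Q(x)$ gives
\[
  x_1^+=ax_1+o(\rho),\qquad x_i^+=x_i+\hat s_i-(1-a)\psi_ix_1^2+o(\rho^2).
\]
In particular, $\rho^+:=\Gamma_1(x^+)=a\rho(1+o(1))$. Applying \eqref{eq.Gamma} at $x$ and at $x^+$ yields
\begin{align*}
  \Gamma_i(x^+)&=\Gamma_i(x)+\lambda_i\hat s_i
   +(1-a)\psi_i\Big[\tfrac{1+a}2(\lambda_1+\lambda_i)-\lambda_i\Big]x_1^2+o(\rho^2)\\
  &=\frac\sigma{b_i}\Gamma_i(x)+\Big(1-\frac\sigma{b_i}\Big)\hat r_i+\kappa_i\gamma_i\rho^2+o(\rho^2).
\end{align*}
Write $\Gamma(x^+)=(\rho^+,(\rho^+)^2y^+,\eps(\rho^+)^2w^+)$. Inserting \eqref{eq.gamma} and \eqref{eq.rhat}, we find
\begin{align*}
  y_i^+-1&=\frac{\sigma}{a^2b_i}(y_i-1)+O(\zeta)+o(1),\\
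  w^+-w^*&=a^{-2}\big(T(w)-T(w^*)\big)+O(\zeta)+o(1),
\end{align*}
where the constants in $O(\zeta)$ do not depend on $\eps$. The first terms on the right are at most $\frac14$ in absolute value and at most $\varrho/2$ in the norm $\|\cdot\|_*$, respectively. Choosing $\zeta$, then $\mathcal F$, and then $\rho_0$ small enough gives $x^+\in U$ and $0<\|\nabla f(x^+)\|\le\frac12\|\nabla f(x)\|$. The theorem follows by induction.
\end{proof}

\begin{remark}\label{rem.det}
Case (i) with $\eta_k=0$ is the method with a fixed number of CG steps. Case (ii) uses the forcing term that classically gives quadratic convergence \cite{DS83}; taking $N=2$, one example in $\R^4$ serves for every $N_{\max}\ge2$. With a constant tolerance $\eta>0$, case (i) applies for as long as $\|\nabla f(x_k)\|\ge\eta/\omega$. The method then comes within $O(\eta)$ of the saddle point without detecting it, from a set $U$ that does not depend on $\eta$.
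\end{remark}

\section{Stochastic Setting}\label{sec.sto}

We now let $f=\frac1m\sum_{i=1}^mf_i$ and estimate the Hessian from a sample. The sampling error takes over the roles of both the regularization and the cubic term, so $f$ can be quadratic and the CG tolerance can be constant.

\subsection{Conditions}

\begin{condition}\label{cond.sample}
For each $k$, the matrix $H_k$ is the average of $\nabla^2f_i(x_k)$ over a nonempty list $\mathcal T_k$ of fewer than $m$ indices, with repetitions allowed.
\end{condition}

\begin{condition}\label{cond.small}
For a constant $\bar\epsilon>0$, we have $0\le\sigma\le\bar\epsilon$ and $\|g_k-\nabla f(x_k)\|\le\bar\epsilon\|\nabla f(x_k)\|$ for each $k$. Before the decrease test, the step $z_j$ may be replaced by any vector within distance $\bar\epsilon\|z_j\|$ of it.
\end{condition}

\begin{remark}
Condition~\ref{cond.sample} includes uniform sampling with or without replacement, in which case $H_k$ is unbiased, and it permits adaptive sample sizes. Condition~\ref{cond.small} includes exact gradients and unperturbed steps. It also includes bounded random perturbations of small relative size in all directions.
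\end{remark}

\subsection{Convergence Results}

\begin{theorem}\label{thm.sto}
For each $N\ge3$ there is a nonsingular symmetric matrix $H$ of order $N+2$, with $\lambda_{\min}(H)=-5$, that has the following property. For all $m\ge2$, $\delta>0$ and $c\in(0,\frac12)$, there exist $\bar\epsilon>0$ and symmetric matrices $H^1,\dots,H^m$ with
\[
  \tfrac1m\textstyle\sum_iH^i=H,\qquad\|H^i-H\|\le\delta,
\]
such that statement (i) holds.
\begin{enumerate}
\item[(i)] Let $f_1,\dots,f_m$ be $C^2$ functions with $\|\nabla f(0)\|<\bar\epsilon$ and $\|\nabla^2f_i(x)-H^i\|<\bar\epsilon$ for $\|x\|\le1$. Then $f$ has a nondegenerate saddle point $x^*$, and there is an open set $U$ with $x^*\in\overline U$ such that the following holds. Run Algorithm~\ref{alg.ncg} from $x_0\in U$ with $N_{\max}=N$ and $\eta_k\in[0,\bar\epsilon]$. For all samples and perturbations satisfying Conditions~\ref{cond.sample} and~\ref{cond.small}, every iteration is blind of length $N$, $0<\|\nabla f(x_{k+1})\|\le\frac12\|\nabla f(x_k)\|$, and $x_k\to x^*$.
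\item[(ii)] Let $m=2$. For every sufficiently small $\eta>0$, the data $H^1,H^2,\bar\epsilon$ can be chosen so that the conclusion of (i) holds with $\eta_k=\eta$ and any $N\le N_{\max}\le\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the matrices.}
Apply Lemma~\ref{lem.nilpotent} with $\sigma=0$ and $\nu=\sigma_0$, and let $H=\diag(A,D)$. Then $J=R'(v)W(D)$. For $\bar h\in\R^{N-1}$ put $\mu(t)=\bar h^\T(A-tI)^{-1}\bar h$. We have
\[
  \mu(d_3)-\mu(d_1)=(d_3-d_1)\sum_{j=1}^{N-1}\frac{\bar h_j^2}{(\beta_j-d_1)(\beta_j-d_3)} .
\]
The first denominator is negative and the others are positive. As $N\ge3$, we can choose a unit vector $\bar h$ with nonzero entries such that
\begin{equation}\label{eq.mu}
  \mu(d_1)=\mu(d_3).
\end{equation}
For each $i$, the vectors $(A-d_iI)^{-1}\bar h$ and $A^{-1}\bar h$ are linearly independent, since the ratios $\beta_j/(\beta_j-d_i)$ of their entries are distinct. Hence there is a matrix $C\in\R^{3\times(N-1)}$ whose rows satisfy
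\begin{equation}\label{eq.C}
  W(d_i)\,C_i(A-d_iI)^{-1}\bar h=-v_i,\qquad C_iA^{-1}\bar h=-R(v)_i .
\end{equation}
For small $\delta',\eps>0$, to be chosen in this order, define
\[
  E=\begin{pmatrix}\bar h\bar h^\T&\eps C^\T\\ \eps C&0\end{pmatrix},\qquad
  H^1=H+(m-1)\delta'E,\qquad H^i=H-\delta'E\quad(i\ge2).
\]
The mean of the $H^i$ is $H$. If a list of $b<m$ indices contains the index $1$ exactly $j$ times, then the average of the $H^i$ over it is $H+\xi E$ with $\xi=\delta'(jm-b)/b\ne0$. Let $\Xi$ be the finite set of these values of $\xi$; each has $|\xi|<m\delta'$.

For small $\eps$ we have $\|E\|\le2$. Fix $\delta'$ with $2m\delta'\le\min\{\delta,1-2c,\frac18\}$. We also take it so small that, for each $\xi\in\Xi$, the matrix $A_\xi=A+\xi\bar h\bar h^\T$ has simple eigenvalues that exceed $1$ and differ from all $d_i$, and $\bar h$ is not orthogonal to any of its eigenvectors.

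\emph{Step 2: one unperturbed iteration.}
Consider the objective $\frac12x^\T Hx$ at a point with gradient $g=(h,\eps u)$, where $(h,u)$ is near $(\bar h,0)$. Apply $N$ CG steps with $B=H+\xi E$. For small $\eps$, the matrix $B$ has an eigenvalue near $d_i$ with unit eigenvector
\[
  \big(-\eps\xi(A_\xi-d_iI)^{-1}C_i^\T,\ e_i\big)+O(\eps^2).
\]
The component of $g$ along it is $\eps(w_i+O(\eps))$, where $w_i=u_i-\xi C_i(A_\xi-d_iI)^{-1}h$. The remaining eigenvectors converge to those of $A_\xi$, and the components of $g$ along them stay away from zero. Define
\[
  W_\xi(t)=\det(I-tA_\xi^{-1}),\qquad v_\xi(h,u)=W_\xi(D)w .
\]
The rank-one update formulas for the determinant and the inverse give
\[
  W_\xi(t)=W(t)\,\frac{1+\xi\mu(t)}{1+\xi\mu(0)},\qquad
  (A_\xi-tI)^{-1}\bar h=\frac{(A-tI)^{-1}\bar h}{1+\xi\mu(t)} .
\]
With $\mu(D)=\diag(\mu(d_i))$, the first equation in \eqref{eq.C} therefore yields
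\begin{equation}\label{eq.vxi}
  v_\xi(\bar h,u)=\frac{\xi v+W(D)(I+\xi\mu(D))u}{1+\xi\mu(0)} .
\end{equation}
In particular, $v_\xi\in\mathcal V$ on a compact neighborhood of $(\bar h,0)$. On that neighborhood, Lemma~\ref{lem.deflate} applies in the eigenbasis of $B$, with the eigenvalues of $A_\xi$ in place of the $\beta_j$. Thus, uniformly as $\eps\to0$,
\[
  r_N=\eps\big((0,R(v_\xi))+o(1)\big),\qquad s:=z_N=B^{-1}(r_N-g)=(-A_\xi^{-1}h,\,0)+o(1).
\]
The next gradient is $g^+=g+Hs=r_N-\xi Es$. Hence
\begin{equation}\label{eq.gplus}
  g^+=a_\xi(h)\,\Big(\bar h+o(1),\ \eps\big[G_\xi(h,u)+o(1)\big]\Big),
\end{equation}
where
\[
  a_\xi(h)=\xi\,\bar h^\T A_\xi^{-1}h\neq0,\qquad
  G_\xi(h,u)=\frac{R(v_\xi(h,u))+\xi CA_\xi^{-1}h}{a_\xi(h)} .
\]

\emph{Step 3: a cone that is invariant for all samples.}
By \eqref{eq.vxi}, the second equation in \eqref{eq.C} and the homogeneity of $R$,
\[
  G_\xi(\bar h,u)=\frac{R\big(\xi v+W(D)(I+\xi\mu(D))u\big)-\xi R(v)}{\xi\mu(0)} .
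\]
Consequently $G_\xi(\bar h,0)=0$. Since $R'(\xi v)=R'(v)$,
\[
  \partial_uG_\xi(\bar h,0)=\frac{J(I+\xi\mu(D))}{\xi\mu(0)}=\frac{1+\xi\mu(d_1)}{\xi\mu(0)}\,J .
\]
The last equality uses \eqref{eq.mu} and the vanishing second column of $J$. So all samples share a fixed point, and their derivatives there are multiples of one nilpotent matrix.

By \eqref{eq.adapted}, there is a norm $\|\cdot\|_*$ in which all these derivatives have operator norm at most $\frac14$. Choose a small $\varrho>0$, and then a small $\varrho'>0$, such that
\[
  \|G_\xi(h,u)\|_*\le\tfrac12\varrho\quad\text{and}\quad0<|a_\xi(h)|\le\tfrac18
\]
whenever $\xi\in\Xi$, $\|u\|_*\le\varrho$ and $\|h-\bar h\|\le\varrho'$. Define
\[
  \mathcal S=\{(h,\eps u):\|h-\bar h\|\le\varrho',\ \|u\|_*\le\varrho\},\qquad
  \mathcal C=\{tg:t\ne0,\ g\in\operatorname{int}\mathcal S\}.
\]
The set $\mathcal S$ is compact, and $\mathcal C$ is an open cone that does not contain $0$. Now fix $\eps$ small enough. By Lemma~\ref{lem.deflate} and \eqref{eq.gplus}, the following hold for all $g\in\mathcal S$ and $\xi\in\Xi$:
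\begin{enumerate}
\item[(a)] $\K_{N+1}(B,g)$ has dimension $N+1$, $B-I$ is positive definite on it, and $r_\ell\ne0$ for $\ell<N$;
\item[(b)] $g+Hs\in\mathcal C$ and $\|g+Hs\|<\frac12\|g\|$;
\item[(c)] $g^\T s+\frac12s^\T Hs<c\,g^\T s$.
\end{enumerate}
To see (c), note that $\|s\|^2\le s^\T Bs=-g^\T s$. The left side of (c) equals $\frac12g^\T s-\frac12\xi s^\T Es$, which is at most $\frac12(1-2|\xi|)g^\T s$, and $2|\xi|<1-2c$.

\emph{Step 4: perturbations.}
Properties (a)--(c) are open conditions, and the CG iterates are continuous in $(B,g)$ where (a) holds. By compactness, the properties persist under sufficiently small perturbations of $B$, of $H$, of the vector passed to CG, and of $s$. The ratios $\|r_\ell\|/\|g\|$ for $\ell<N$ also remain bounded away from zero. By homogeneity, the same is true for all $g\in\mathcal C$, with the vector perturbations measured relative to the norms of the vectors.

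Let $f$ be as in (i). We have $\|H^{-1}\|=\frac15$. For small $\bar\epsilon$, the map $x\mapsto x-H^{-1}\nabla f(x)$ is a contraction of $\{\|x\|\le\frac12\}$ into itself. Its fixed point $x^*$ is a nondegenerate saddle point, and $\|\nabla f(x)\|\ge4\|x-x^*\|$ on the unit ball. Let
\[
  U=\{x:\|x\|<1,\ \nabla f(x)\in\mathcal C,\ \|\nabla f(x)\|<\tfrac1{10}\}.
\]
This set is open, and $x^*\in\overline U$ because $\nabla f$ is a local diffeomorphism at $x^*$.

Suppose that $x_k\in U$. The matrix $H_k+\sigma I$ is within $2\bar\epsilon$ of $H+\xi E$ for some $\xi\in\Xi$. By (a), for small $\bar\epsilon$, CG performs $N$ steps and $H_k$ is positive definite on $\K_{N+1}(H_k,g_k)$. Since $\|z_N\|\le\|g_k\|$, the step $s$ has norm at most $\frac15$, so the segment from $x_k$ to $x_k+s$ lies in the open unit ball. By Taylor's theorem,
\[
  \nabla f(x_k+s)=\nabla f(x_k)+H's,\qquad f(x_k+s)-f(x_k)=\nabla f(x_k)^\T s+\tfrac12s^\T H''s
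\]
for matrices $H',H''$ within $\bar\epsilon$ of $H$. By (c), the step is accepted. By (b), $x_{k+1}\in U$ and the gradient norm is at least halved. Induction proves (i).

\emph{Step 5: termination by the tolerance.}
For $m=2$ we have $\Xi=\{\pm\delta'\}$. Fix $\omega_0$ with $\|R(v)\|<\omega_0<\|v\|$. By \eqref{eq.vxi}, if $\delta'$, $\varrho$ and $\varrho'$ are small enough, then
\[
  \|R(v_\xi(h,u))\|<\delta'\omega_0\|h\|<\|v_\xi(h,u)\|
\]
for both values of $\xi$ and all $(h,u)$ under consideration. For sufficiently small $\eta$, we may take $\eps=\eta/(\delta'\omega_0)$ in Step~3. Lemma~\ref{lem.deflate} then gives $\|r_N\|<\eta\|g\|<\|r_\ell\|$ for all $\ell<N$ and $g\in\mathcal S$. These strict inequalities persist in Step~4, so the residual test stops CG after exactly $N$ steps. This proves (ii).
\end{proof}

\begin{remark}
The attraction is created by the sampling. Take $f_i(x)=\frac12x^\T H^ix$ and exact gradients. If the full Hessian $H$ is used, then each blind iteration multiplies the coordinate of $x_k$ along the negative eigenvector by a factor greater than one, because $P_j(t)>1$ for $t<0$. Blind iterations then converge to the saddle point only from a hyperplane. With unbiased Hessian errors of arbitrarily small size, they converge to it from an open cone.
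\end{remark}

We now return to the algorithm that motivated the question. \texttt{NCAS} keeps its Hessian sample size whenever the sample variance of the vectors $\nabla^2f_i(x_k)s$, $i\in\mathcal T_k$, is at most $|\mathcal T_k|\theta^2\|s\|^2$, where $s$ is the search direction \cite[Section 4.1]{BBD}.

\begin{corollary}\label{cor.ncas}
Consider \texttt{NCAS} with a full gradient sample, a unit trial step, an Armijo constant below $\frac12$, a limit of $N\ge3$ CG steps, an initial Hessian sample size $b\ge2$, and $\theta>0$. For every $m>b$ there is a nonempty open set of sums with $m$ terms, each with a nonempty open set of starting points, for which the following holds. For all sufficiently small $\epsilon_H$ and $\epsilon_{CG}$, every realization of the algorithm keeps the Hessian sample size equal to $b$, never detects negative curvature, and converges to a saddle point with leftmost eigenvalue below $-4$.
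\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm.sto}(i) with $\delta$ and $\bar\epsilon$ so small that $\delta+2\bar\epsilon\le\min\{\theta,1\}$. Then $\|\nabla^2f_i(x)-\nabla^2f(x)\|\le\theta$ on the unit ball. The sample variance is therefore at most $\frac b{b-1}\theta^2\|s\|^2\le b\,\theta^2\|s\|^2$. The sample size never changes, and Condition~\ref{cond.sample} holds at every iteration.
\end{proof}

\begin{remark}
The functions can be modified outside the unit ball, so the examples include objectives that are bounded below and have Lipschitz gradient and Hessian. By Weyl's inequality, the Hessian accuracy conditions of \cite[Sections 2 and 3]{BBD} hold along these runs with constants of order $\delta+\bar\epsilon$. There is no conflict with the theorems proved there. Those theorems assume that a direction of sufficiently negative curvature of $H_k$ is computed, and here CG never produces one.
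\end{remark}

\section{A Safeguarded Algorithm}\label{sec.safe}

In both constructions, the matrix given to CG differs from the true Hessian by an amount that does not tend to zero. In this section the errors vanish with the gradient, as adaptive sampling can arrange. One random scalar per iteration is then enough to avoid nondegenerate saddle points.

\subsection{Conditions and Algorithm}

Let $m_k(s)=g_k^\T s+\frac12s^\T H_ks$. The Steihaug--Toint step $d_k$ is obtained by running CG on $H_kz=-g_k$ until $\|r_j\|\le\eta_k\|g_k\|$. If nonpositive curvature appears or an iterate leaves the ball of radius $\Delta_k$, the current search direction is instead followed forward to the boundary. This step satisfies \cite{Steihaug}, \cite[Chapters 4 and 7]{NW}
\begin{equation}\label{eq.cauchy}
  g_k^\T d_k\le0,\qquad -m_k(d_k)\ge\tfrac12\|g_k\|\min\{\Delta_k,\|g_k\|/\|H_k\|\}.
\end{equation}

\begin{algorithm}[h]
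\caption{Trust-Region Newton-CG with Random Step Lengths}\label{alg.safe}
\begin{algorithmic}[1]
\Require $x_0\in\R^n$, $\Delta_0>0$, $\kappa\in(0,1]$
\For{$k=0,1,\dots$}
  \State obtain $g_k$, a symmetric $H_k$ and $\eta_k\in[0,1)$; stop if $g_k=0$
  \State compute the Steihaug--Toint step $d_k$
  \State set $\theta_k\gets\min\{\frac12,\|g_k\|^\kappa\}$, draw $\alpha_k$ uniformly from $[1-\theta_k,1]$, and set $s_k\gets\alpha_kd_k$
  \If{$f(x_k+s_k)-f(x_k)\le\frac14m_k(s_k)$}
    \State set $x_{k+1}\gets x_k+s_k$ and choose $\Delta_{k+1}\in[\Delta_k,2\Delta_k]$ \Comment{successful}
  \Else
    \State set $x_{k+1}\gets x_k$ and $\Delta_{k+1}\gets\Delta_k/2$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The draw of $\alpha_k$ is uniform conditionally on everything generated before it. Apart from this requirement and the next condition, the estimates are arbitrary.

\begin{condition}\label{cond.vanish}
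Almost surely there is a finite $K$ such that, for all large $k$,
\[
  \|g_k-\nabla f(x_k)\|\le K\|\nabla f(x_k)\|^{1+\kappa},\qquad
  \|H_k-\nabla^2f(x_k)\|+\eta_k\le K\|\nabla f(x_k)\|^\kappa .
\]
\end{condition}

\subsection{Convergence Results}

\begin{theorem}\label{thm.safe}
Suppose that $f$ has a locally Lipschitz Hessian and that Condition~\ref{cond.vanish} holds. Let $x^*$ be a nondegenerate saddle point, and let $q$ be a unit eigenvector of $\nabla^2f(x^*)$ with eigenvalue $\lambda<0$. If $q^\T(x_0-x^*)\ne0$, then with probability one Algorithm~\ref{alg.safe} neither stops at nor converges to $x^*$. Consequently, for every $x_0$ outside a countable union of hyperplanes, it almost surely avoids all nondegenerate saddle points.
\end{theorem}

\begin{proof}
Nondegenerate saddle points are isolated and hence countable, so it suffices to prove the first claim. Let $y_k=q^\T(x_k-x^*)$.

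\emph{Step 1: $y_k$ cannot be cancelled precisely.}
Let $y\ne0$, $b\in\R$ and $t\in[0,\frac12]$. If $|y+\alpha b|\le t|y|$ for some $\alpha\in[0,1]$, then $|b|\ge|y|/2$. The set of such $\alpha$ therefore has length at most $4t$. We apply this with $t=0$ and with $t=\theta_k/(k+1)^2$. By the Borel--Cantelli lemma, almost surely $y_k\ne0$ for all $k$, and
\begin{equation}\label{eq.anti}
  |y_{k+1}|\ge\frac{\theta_k}{(k+1)^2}\,|y_k|\qquad\text{for all large successful }k .
\end{equation}
Fix such a realization that also satisfies Condition~\ref{cond.vanish}. No iterate equals $x^*$. Suppose that $x_k\to x^*$; then infinitely many iterations are successful. From now on $k$ is large, and $C$ denotes positive constants that do not depend on $k$.

\emph{Step 2: successful steps are interior.}
Let $\rho_k=\|\nabla f(x_k)\|$. It is comparable to both $\|x_k-x^*\|$ and $\|g_k\|$, and $\theta_k$ is comparable to $\rho_k^\kappa$. The sequence $\phi_k=(f(x_k)-f(x^*))^{1/2}$ is positive and nonincreasing, and $\phi_k\le C\rho_k$. By \eqref{eq.cauchy},
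\begin{equation}\label{eq.pred}
  -m_k(s_k)\ge-\alpha_k^2m_k(d_k)\ge C^{-1}\rho_k\min\{\Delta_k,\rho_k\}.
\end{equation}
Fix $M\ge1$. If $\Delta_k\le M\rho_k$, then
\[
  |f(x_k+s_k)-f(x_k)-m_k(s_k)|\le C\big(\theta_k\rho_k\Delta_k+\theta_k\Delta_k^2+\Delta_k^3\big)=o(\rho_k\Delta_k),
\]
so by \eqref{eq.pred} the iteration is successful once $k$ exceeds some $k_M$. Every later unsuccessful iteration thus leaves $\Delta_{k+1}\ge M\rho_k/2\ge M\phi_{k+1}/C$. Successful iterations do not decrease the radius, so $\Delta_k\ge\min\{\Delta_{k_M+1},M\phi_k/C\}$ for $k>k_M$, with $C$ independent of $M$. Since $\phi_k\to0$ and $M$ is arbitrary, $\Delta_k/\phi_k\to\infty$.

At a successful iteration, $\phi_k^2\ge-\frac14m_k(s_k)$. Because $\rho_k\Delta_k/\phi_k^2\to\infty$, inequality \eqref{eq.pred} forces $\rho_k\le C\phi_k$. Unsuccessful iterations do not move the iterate, so this bound holds for all large $k$. At a successful iteration we conclude that
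\[
  \|d_k\|\le2\|x_{k+1}-x_k\|\le C(\rho_k+\rho_{k+1})\le C\phi_k<\Delta_k .
\]
Hence CG met only positive curvature and stopped by the residual test.

\emph{Step 3: consequences of the residual test.}
At such an iteration, $r=g_k+H_kd_k=P(H_k)g_k$, where $P(t)\ge1$ for $t\le0$. Let $\Pi_k$ be the spectral projector of $H_k$ for its negative eigenvalues. Then $\|\Pi_kg_k\|\le\|r\|\le C\theta_k\rho_k$. Moreover,
\[
  |\lambda|\,\|(I-\Pi_k)q\|\le\|(H_k-\lambda I)q\|\le\|H_k-\nabla^2f(x^*)\|\le C\theta_k .
\]
It follows that $|q^\T g_k|\le C\theta_k\rho_k$. By Taylor's theorem and Condition~\ref{cond.vanish},
\[
  q^\T g_k=\lambda y_k+O(\theta_k\rho_k),\qquad
  \nabla f(x_{k+1})=(1-\alpha_k)g_k+\alpha_kr+O(\theta_k\rho_k).
\]
Therefore, at all large successful iterations,
\begin{equation}\label{eq.horn}
  |y_k|\le C\theta_k\rho_k,\qquad\rho_{k+1}\le C\theta_k\rho_k .
\end{equation}

\emph{Step 4: a contradiction.}
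Let $L_k=\log(1/\rho_k)$, and let $S_k$ be the number of successful iterations before iteration $k$. By \eqref{eq.horn}, each late successful iteration multiplies $L_k$ by at least $1+\kappa/2$, so $S_k=O(\log L_k)$. From $\rho_k\le\Delta_k\le2^{2S_k-k}\Delta_0$ we obtain $k=O(L_k)$.

By \eqref{eq.anti} and \eqref{eq.horn}, the ratio $\rho_k/|y_k|$ grows by a factor of at most $C(k+1)^2$ at a late successful iteration, and it is unchanged at an unsuccessful one. Thus
\[
  \log(\rho_k/|y_k|)\le CS_k\log k=O(\log^2L_k).
\]
On the other hand, the first inequality in \eqref{eq.horn} gives $\log(\rho_k/|y_k|)\ge\kappa L_k-C$ at all large successful iterations. Since $L_k\to\infty$, this is a contradiction.
\end{proof}

\begin{remark}
The bound on $\|H_k-\nabla^2f(x_k)\|+\eta_k$ in Condition~\ref{cond.vanish} cannot be replaced by a positive constant, however small. Near the saddle point of Theorem~\ref{thm.sto}(ii) we have $\theta_k\le\bar\epsilon$, so the random step length is a perturbation allowed by Condition~\ref{cond.small}. By Remark~\ref{rem.methods}, Algorithm~\ref{alg.safe} then converges to that point from an open set.
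\end{remark}

\section{Final Remarks}\label{sec.fin}

Negative curvature detection inside CG does not by itself give second-order convergence to regularized or subsampled Newton-CG methods. A random starting point does not restore it, and neither does a small perturbation of the objective or a small fixed bound on the Hessian error. A second-order guarantee for these methods needs a further ingredient, such as an eigenvalue oracle \cite{ROW}, a randomized start for CG \cite{DJSB}, or the combination in Section~\ref{sec.safe}.

Theorems~\ref{thm.det} and~\ref{thm.sto} are existence results. We have not estimated the sizes of the open sets, which may be very small, and we make no claim about how often the phenomenon arises in applications. Our examples do not cover exact Hessians without regularization. For exact Hessians and a constant positive CG tolerance, they give only the finite-accuracy statement in Remark~\ref{rem.det}. It would be useful to characterize the spectra for which CG can stabilize a saddle point, and to know how much relative gradient noise is needed to prevent it.

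\end{document}
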